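# Lossless Architectures for Decentralized Failure Diagnosis of Generic Stochastic Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Codiagnosability of *stochastic discrete event systems* (SDESs) is usually tested one plant at a time. We ask which observation architectures are *lossless*, meaning that their sites detect every failure that a centralized diagnoser detects. The sites have no clocks, do not communicate, and are allowed an arbitrarily small probability of false alarm. The nominal behavior is an $n$-state stochastic automaton with all transition probabilities positive, chosen outside a null set. A failure replaces it permanently by an arbitrary irreducible automaton of bounded size. We prove three results. (1) For $n\ge3$ and failures with at most $n$ states, an architecture is lossless if and only if $\rho>1+1/n$, where $\rho$ is a polynomial-time computable measure of the overlap of the local alphabets. (2) For $n\ge2$ and failures with at most $n+k$ states, $k\ge1$, it is lossless if and only if every set of at most $k+1$ events is observed together at some site. For $k=1$, sufficiency is proved for $n\ge15$. (3) In the lossless case of (1), the delay of testing whether the plant has failed is within a constant factor of the centralized delay, uniformly over those failures.

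## I. Introduction

Failure diagnosis of a discrete event system infers an unobservable failure from the events that follow it [2]. In a distributed plant, each site records only some of these events. Debouk, Lafortune and Teneketzis [3] asked when local diagnosers perform as well as a centralized one. For logical models, diagnosis without communication is described by codiagnosability [4, 5], while more general ways of combining local information lead to undecidable problems [6, 7].

Probabilities let a diagnoser use the frequencies of strings as well as their feasibility. Thorsley and Teneketzis [8] introduced exact and approximate diagnosability for SDESs, and the complexity of several versions was determined in [9, 10]. Kiefer and Sistla [11] constructed monitors that distinguish two hidden Markov chains with arbitrarily small error.

Liu, Qiu, Xing and Fan [1] took the stochastic theory to several sites. They defined codiagnosability under natural projections, proposed a test for it, and asked for bounds on the delay. These works start from a given plant with given failures. They do not tell a designer how to distribute sensors so that no failure is missed because of decentralization. Work on generic identifiability of hidden Markov models, such as [12], assumes one observer of the whole output.

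We answer the design question for generic nominal behavior and persistent failures of bounded size. Only the nominal automaton is generic. The failure may be chosen by an adversary who knows both the plant and the architecture. If the failure adds no states, one number attached to the architecture decides the matter. For example, a ring of $m\ge3$ sites with two events each is lossless for $n\ge3$ states exactly when $m\le n$. Events that are not neighbors in the ring are never observed together, yet their joint law is determined. If the failure adds states, each additional state requires one more event to be observed jointly. We know of no earlier characterization of either kind.

The proofs turn diagnosis into a rigidity problem. A site determines its part of the plant up to an element of a group, and shared events act as hinges between sites. A general language for such structures appears in [18]. We use Whiteley's theory of parallel redrawings [13], the constant-rank argument of Asimow and Roth [14], and an adaptation of Connelly's argument for global rigidity [15]. Our strict inequality is analogous to the redundancy conditions in [16, 17]. The group that arises here is not the Euclidean group, so the global statements are proved directly.

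Section II fixes notation. Section III defines lossless architectures and constructs a normal form. Section IV proves the characterizations and the delay bound, and gives examples. Section V lists what remains open.

## II. Notations and Preliminaries

### *A. Stochastic Automata and Local Laws*

Let $\Sigma$ be the set of observable events. Unobservable events are absorbed into the next observable transition.

*Definition 1:* A *mode* with $n$ states is a family $G=(M_\sigma)_{\sigma\in\Sigma}$ of nonnegative $n\times n$ matrices whose sum $M$ is stochastic. The entry $M_\sigma(q,q')$ is the probability of generating $\sigma$ and moving from $q$ to $q'$. The mode is *irreducible* if $M$ is irreducible, and *positive* if all entries of all $M_\sigma$ are positive.

The positive $n$-state modes form an open convex subset of an affine space. "Almost every" refers to Lebesgue measure on that set.

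For an irreducible mode, let $\pi$ be the stationary row vector of $M$, and put $L=I-M$. The *rate* of $\sigma$ is $p_\sigma=\pi M_\sigma\mathbf 1$. Let $S\subseteq\Sigma$ have positive total rate $p_S$. Then $D=L+\sum_{\sigma\in S}M_\sigma$ is invertible, and $N_\sigma=D^{-1}M_\sigma$ describes the passage to the next event in $S$. Erase all events outside $S$. From any initial state, the word $w=\sigma_1\cdots\sigma_\ell$ has almost surely the limiting frequency

$$G_S(w)=p_S^{-1}\,\pi M_{\sigma_1}D^{-1}M_{\sigma_2}\cdots D^{-1}M_{\sigma_\ell}\mathbf 1=\pi_SN_w\mathbf 1, \tag{1}$$

where $\pi_S=\pi D/p_S$ and $N_w=N_{\sigma_1}\cdots N_{\sigma_\ell}$. We call $G_S$ the *law on $S$*. It determines the law on every subset of $S$ of positive rate.

We sometimes *split* states: a state is replaced by several copies, entered with equal probabilities. Splitting preserves positivity, irreducibility and the observed process. The new matrices are simultaneously similar to $M_\sigma\oplus0$.

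### *B. Two Standard Tools*

*Realization theory* [19, Ch. 2]. Consider numbers $cA_wb$, where $w$ ranges over words, and $b$ and $c$ range over finite indexed families of columns and rows. This representation is *minimal* if the columns $A_wb$ and the rows $cA_w$ both span. Words shorter than the dimension then suffice to span. A minimal representation has the least possible dimension, and any representation of the same numbers in that dimension is similar to it by a unique matrix. Representations of dimensions $n$ and $N$ that agree on words of length at most $n+N$ agree on all words.

*Semialgebraic sets* [20]. These are closed under projection and are finite unions of smooth manifolds. A semialgebraic null set has a proper Zariski closure.

## III. Lossless Architectures and Normal Forms for SDESs

### *A. Defining Losslessness*

An *architecture* is a family $\mathcal A=(\Sigma_1,\dots,\Sigma_m)$, $m\ge2$, with union $\Sigma$. Site $i$ sees the natural projection onto $\Sigma_i$. We assume $|\Sigma_i|\ge2$, since a site with one event and no clock learns nothing. A *local diagnoser* is a set of words over $\Sigma_i$ on which site $i$ raises an alarm.

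The plant runs in a positive nominal mode $G$. An unobservable failure moves it permanently to an irreducible mode $F$.

*Definition 2:* $F$ is *codiagnosable* against $G$ if, for every $\alpha>0$, there are local diagnosers with the following properties.

1. Without a failure, from any initial state, the probability that an alarm is ever raised is at most $\alpha$.
2. After any finite nominal history, and from any entry state of $F$, some site raises an alarm almost surely.

$F$ is *diagnosable* if this holds for a single site observing $\Sigma$.

*Remark 1:* The definition in [1] permits no false alarms. A positive mode generates every string, so nothing could be diagnosed against it in that sense. Definition 2 keeps the information structure of [1] and uses small errors, as in [11].

*Proposition 1:* $F$ is codiagnosable against $G$ if and only if some $\Sigma_i$ has positive rate in $F$ and $F_{\Sigma_i}\ne G_{\Sigma_i}$. It is diagnosable if and only if $F_\Sigma\ne G_\Sigma$.

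*Proof:* Let $G$ have $n$ states and $F$ at most $N$. After $\ell=2^j\ge\ell_0$ local events, let a site raise an alarm if the empirical frequency of some word of length at most $n+N$ differs from its nominal value by more than $\ell^{-1/4}$. Under $G$ the mean square errors are $O(1/\ell)$. The total false-alarm probability is therefore $O(\ell_0^{-1/2})$. A site whose law has changed raises an alarm almost surely.

Conversely, suppose $F_S=G_S$ at a site $S$, and let the failure occur at time zero. After the first local event, the state of $F$ lies in the support of its vector $\pi_S$. The law of the remaining observations is thus at most a constant times $F_S$. The matrices $N_\sigma$ of $G$ are positive, so the law of the whole local observation is at most a constant times its nominal law. The site therefore raises an alarm with probability $O(\alpha)$. A site that sees no events raises none. If all sites are of these two kinds, property 2 fails for small $\alpha$. The same argument applies to the single site $\Sigma$. $\Box$

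Call $F$ *hidden* if $F_{\Sigma_i}=G_{\Sigma_i}$ for all $i$ but $F_\Sigma\ne G_\Sigma$. A hidden mode is diagnosable but not codiagnosable.

Call $\mathcal A$ *connected* if its sites cannot be split into two groups with no common event. In a connected architecture, every diagnosable mode that is not codiagnosable is hidden and has the same rates as $G$. Indeed, a site with the nominal law sees all its events in the nominal proportions, and this propagates through shared events.

*Definition 3:* $\mathcal A$ is *$(n,N)$-lossless* if, for almost every positive $n$-state mode $G$, every diagnosable irreducible mode with at most $N$ states is codiagnosable.

The exceptional null set does not depend on the failure mode.

*Definition 4:* For a set $C$ of sites, put $\Sigma_C=\bigcup_{i\in C}\Sigma_i$. The *overlap* of $\mathcal A$ is

$$\rho=\min_{\mathcal P}\frac{\sum_{C\in\mathcal P}|\Sigma_C|-|\Sigma|}{|\mathcal P|-1},$$

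where $\mathcal P$ ranges over partitions of the sites into at least two classes.

### *B. Construction of the Normal Form*

Let $G$ be irreducible with $n$ states and positive rates, and put $r=n-1$.

*Step 1: Normalize $L$.* The matrix $L$ has rank $r$. Choose invertible $P,Q$ with $PLQ=L_0=\operatorname{diag}(I_r,0)$. Then $Qe_n$ is proportional to $\mathbf 1$ and $e_n^{\mathsf T}P$ to $\pi$. Rescale the last column of $Q$ so that the corner entry of $PM_\sigma Q$ is $p_\sigma$.

One choice is rational in $G$. Take $Q=(e_1,\dots,e_r,\mathbf 1)$, let the last row of $P$ be $\pi$, and let its other rows be $(L_*^{-1},0)$, where $L_*$ is the leading $r\times r$ block of $L$.

*Step 2: Extract the datum.* Write, uniquely,

$$PM_\sigma Q=\begin{pmatrix}A_\sigma&0\\0&0\end{pmatrix}+p_\sigma\begin{pmatrix}b_\sigma\\1\end{pmatrix}\begin{pmatrix}c_\sigma&1\end{pmatrix}. \tag{2}$$

The triple $x_\sigma=(A_\sigma,b_\sigma,c_\sigma)$ lies in a vector space $X$ of dimension $r^2+2r$. We call $x\in X^\Sigma$ a *datum* of dimension $r$, and $(p,x)$ a *normal form* of $G$. Formula (1) can be evaluated on $L_0$ and the matrices (2), with $e_n^{\mathsf T},e_n$ in place of $\pi,\mathbf 1$.

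*Step 3: Identify the remaining freedom.* Up to opposite scalar factors, the pairs of invertible matrices preserving $L_0$ are

$$\begin{pmatrix}h&\beta\\0&1\end{pmatrix},\qquad\begin{pmatrix}h^{-1}&0\\\gamma&\kappa\end{pmatrix}.$$

They act by

$$(p,A,b,c)\mapsto\bigl(\kappa p,\ hAh^{-1},\ hb+\beta,\ (ch^{-1}+\gamma)/\kappa\bigr). \tag{3}$$

Preserving the rates forces $\kappa=1$. So the datum is unique up to the group $\Gamma$ of affine maps $g=(h,\beta,\gamma)$ of $X$, which has dimension $r(n+1)$. An element $\xi=(E,\beta,\gamma)$ of its Lie algebra acts by

$$\xi(A,b,c)=(EA-AE,\ Eb+\beta,\ -cE+\gamma).$$

The *$S$-moments* of a datum are the numbers

$$(c_\sigma-c_{\sigma'})A_w(b_\tau-b_{\tau'}),\qquad \sigma,\sigma',\tau,\tau'\in S,\quad w\in S^*.$$

The datum is *minimal on $S$* if this representation is minimal. It is *regular* if it is minimal on every two-element set, and hence on every larger set.

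*Lemma 1:* Let $|S|\ge2$.

(a) Two irreducible modes with the same positive rates have the same law on $S$ if and only if they have the same $S$-moments. They need not have the same number of states.

(b) If the datum of $G$ is minimal on $S$, so is the representation $(\pi_S,N_\sigma,\mathbf 1)$.

(c) Let $x$ be minimal on $S$, and let $x'$ have the same $S$-moments and no larger dimension. Then the dimensions are equal, and $x'_\sigma=gx_\sigma$ on $S$ for a unique $g\in\Gamma$.

*Proof:* For (c), realization theory gives a unique $h$, which then determines $\beta$ and $\gamma$.

For (b), work in normal form. The span of the vectors $N_we_n$ has the form $Y=U\oplus\mathbb Re_n$ with $U\subseteq\mathbb R^r$. The space $DY$ contains all $M_\sigma Y$, hence also $L_0Y=U$ and each $(b_\sigma;1)$. Since $\dim DY=\dim U+1$, we have $DY\cap\mathbb R^r=U$. Thus $U$ contains the differences of the $b_\sigma$ and is invariant under the $A_\sigma$, so $U=\mathbb R^r$. Transposition gives the statement for rows.

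For (a), let $U$ be the span of the vectors $A_w(b_\tau-b_{\tau'})$ formed from $S$. Translate so that $b_\sigma\in U$ for $\sigma\in S$. Then $U\oplus\mathbb Re_n$ is invariant under $L_0$ and the matrices (2) for $\sigma\in S$. Restricting to it keeps $D$ invertible and changes neither (1) nor the moments. Repeating this step and its transpose makes both data minimal on $S$.

Equal moments now give equal laws by (c). Conversely, the proof of (b) applies to the reduced data, so equal laws make their matrices $N_\sigma$ simultaneously similar. Since $M_\sigma=DN_\sigma$ and $L_0=D(I-\sum_{\sigma\in S}N_\sigma)$, the data are related by (3), with $\kappa=1$. Their moments are therefore equal. $\Box$

A property of data is *generic* if it fails only on a $\Gamma$-invariant semialgebraic null set. Regularity is generic, because a generic vector is cyclic for a generic matrix.

*Lemma 2:* (a) Let $(p,x)$ be a normal form of a positive mode $G$. Every nearby $(p',x')$ with $\sum p'_\sigma=1$ is a normal form of a positive mode at distance $O(\|(p',x')-(p,x)\|)$ from $G$.

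(b) Every datum near $0$ belongs to a positive mode with equal rates.

(c) A generic property holds for the datum of almost every positive mode.

*Proof:* (a) Undo $P,Q$ in (2), obtaining matrices $\tilde M_\sigma$ near $M_\sigma$. The matrix $Z=L+\sum\tilde M_\sigma$ is near $I$. The matrices $Z^{-1}\tilde M_\sigma$ are positive, and their sum $I-Z^{-1}L$ fixes $\mathbf 1$. They form the required mode.

(b) Apply (a) to the mode with all entries $1/(n|\Sigma|)$, which has datum $0$.

(c) The Zariski closure of the exceptional set is proper and $\Gamma$-invariant. By (b), some positive mode has its datum outside this closure. The datum can be chosen rationally in the mode, so almost every mode does. $\Box$

## IV. Necessary and Sufficient Conditions for Losslessness

### *A. Some Properties of Gluings*

In this subsection an architecture may be any nonempty finite family of finite sets. The *degree* of an event is the number of sites containing it. Put

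$$d(\mathcal A)=\sum_i|\Sigma_i|-\Bigl|\bigcup_i\Sigma_i\Bigr|,\qquad s(\mathcal A)=n\,d(\mathcal A)-(n+1)(m-1).$$

Let $\mathcal A/\mathcal P$ be obtained by merging each class of $\mathcal P$ into one site, and let $\mathcal A|C$ consist of the sites in $C$. Then

$$s(\mathcal A)=s(\mathcal A/\mathcal P)+\sum_{C\in\mathcal P}s(\mathcal A|C). \tag{4}$$

The condition $\rho>1+1/n$ says that $s(\mathcal A/\mathcal P)>0$ whenever $|\mathcal P|\ge2$.

Suppose $n\ge3$, every site has at least two events, and every event has degree at least three. With $t=\sum_i|\Sigma_i|$, we obtain

$$s(\mathcal A)\ge \tfrac23nt-(n+1)\bigl(\tfrac t2-1\bigr)\ge n+1. \tag{5}$$

*Definition 5:* A *gluing* of a datum $x$ is a family $(g_i)$ in $\Gamma$ such that, for each $\sigma$, the point $g_ix_\sigma$ is the same for all sites $i$ containing $\sigma$. An *infinitesimal gluing* $(\xi_i)$ satisfies the same condition with $\xi_ix_\sigma$. A *motion* of $z\in(\mathbb R^n)^\Sigma$ is a family $u_i=(\lambda_i,\tau_i)\in\mathbb R\times\mathbb R^n$ satisfying it with $\lambda_iz_\sigma+\tau_i$. Each of these families is *trivial* if all its members are equal.

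For an event $\sigma_0$, a *relaxed* motion need not satisfy the last coordinate of the condition at $\sigma_0$. A *relaxed* infinitesimal gluing need not satisfy its $b$-component at $\sigma_0$.

We first study motions and then transfer the results to gluings. Let $f(z)$ be the dimension of the space of motions modulo trivial ones. The next lemma is a partition form of the known rank theorem for parallel redrawings [13]. We include a proof.

*Lemma 3:* Let the coordinates of $z$ be algebraically independent. Let $\mathcal P_0$ put two sites in one class when they agree in every motion. Then

$$f(z)=-s(\mathcal A/\mathcal P_0)=\max_{\mathcal P}\bigl(-s(\mathcal A/\mathcal P)\bigr),$$

where the one-class partition is allowed.

*Proof:* Motions constant on the classes of $\mathcal P$ are given by $n\,d(\mathcal A/\mathcal P)$ equations in $(n+1)|\mathcal P|$ unknowns. Hence $f(z)\ge-s(\mathcal A/\mathcal P)$. After merging along $\mathcal P_0$, there is a motion with pairwise distinct $u_i$. It remains to show that the equations are then independent.

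A dependence is a family $\omega_{i\sigma}\in\mathbb R^n$, $\sigma\in\Sigma_i$, with

$$\sum_i\omega_{i\sigma}=0,\qquad\sum_\sigma\omega_{i\sigma}=0,\qquad\sum_\sigma\omega_{i\sigma}\cdot z_\sigma=0. \tag{6}$$

The rank is constant near $z$, so the motion extends smoothly to nearby configurations. Differentiating in any direction $\dot z$ shows that $\lambda_i\dot z_\sigma+\dot\lambda_iz_\sigma+\dot\tau_i$ is independent of $i$. Pairing with $\omega$ gives $\sum_i\lambda_i\omega_{i\sigma}=0$ for every $\sigma$.

So $(\lambda_i\omega_{i\sigma})$ is again a dependence, and $\sum_i\lambda_i^j\omega_{i\sigma}=0$ for all $j\ge0$. Sites sharing an event have distinct $\lambda_i$, since their $u_i$ are distinct. The Vandermonde determinant gives $\omega=0$. $\Box$

*Lemma 4:* Let $n\ge3$ and $s(\mathcal A)>0$. By deleting sites and removing events from sites, one can obtain an architecture $\mathcal T$ with an event $\sigma_0$ of degree two, such that some $z$ has only trivial relaxed motions.

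*Proof:* Take $\mathcal T$ minimal under these deletions subject to $s(\mathcal T)>0$. It has at least two sites. Removing an event of degree one leaves $s$ unchanged, and deleting a site with at most one event increases $s$. So neither occurs in $\mathcal T$. Removing one event from one site lowers $s$ by $n$, so $s(\mathcal T)\le n$. By (5), some event $\sigma_0$ has degree two. Call its sites 1 and 2.

By minimality and (4), $s(\mathcal T/\mathcal P)\ge1$ whenever $|\mathcal P|\ge2$. Take $z$ as in Lemma 3. Then $f=0$ for $\mathcal T$, and $f\le n-1$ for $\mathcal T-\sigma_0$. Let $W\subseteq\mathbb R^{n+1}$ consist of the differences $u_1-u_2$ over motions of $\mathcal T-\sigma_0$. We have $\dim W\le n-1$. A motion with $u_1=u_2$ is a motion of $\mathcal T$, hence trivial.

Change coordinates in $\mathbb R^n$ so that $(0,e_n)\notin W$. Then move $z_{\sigma_0}$, which does not affect $W$, so that $(1,-z_{\sigma_0})\notin W+\mathbb R(0,e_n)$. A relaxed motion now satisfies

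$$u_1-u_2\in W\cap\operatorname{span}\{(1,-z_{\sigma_0}),(0,e_n)\}=\{0\},$$

so it is trivial. $\Box$

Let $K_l\subseteq\mathbb R^m$ be the space of vectors $\lambda$ for which the $l$-th coordinate of the motion equations can be solved. Put $K'=K_1\cap\dots\cap K_r$. Products and quotients of vectors in $\mathbb R^m$ are taken entrywise. If $\theta\in K_l$ has no zero entry, and the $l$-th coordinate of $z$ is replaced by its image $\theta_iz^l_\sigma+\tau^l_i$, then $K_l$ becomes $K_l/\theta$.

*Lemma 5:* Let $n\ge3$, $m\ge2$ and $s(\mathcal A)=0$. Suppose $s(\mathcal A/\mathcal P)>0$ whenever $1<|\mathcal P|<m$. Then some $z$ has only trivial motions, and yet admits a nonconstant $\theta\in K_n$ with $1/\theta\in K'$.

*Proof:* Ignore events of degree one. Separating one site from the others gives a partition with $s\ge0$, so each site shares at least two events with the others. By (5), some event $\sigma_0$ has degree two, say at sites 1 and 2.

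Take $z$ as in Lemma 3. Then $f=0$ for $\mathcal A$. For $\mathcal A-\sigma_0$, the maximum in Lemma 3 is $n$, attained only by the partition into singletons. Choose a motion $u$ of $\mathcal A-\sigma_0$ with pairwise distinct $u_i$.

The equations at $\sigma$ say that $u_i-u_j$ lies on the line $\mathbb R(1,-z_\sigma)$. Replace the line at $\sigma_0$ by $\mathbb R(u_1-u_2)$. The solutions for $\mathcal A$ are now spanned by $u$ and the trivial ones. After a generic linear change of $\mathbb R^{n+1}$, all lines again have the form $\mathbb R(1,-z_\sigma)$, and the first coordinates $\lambda_i$ of the $u_i$ are pairwise distinct. Thus

$$K_n\cap K'=\operatorname{span}(\mathbf 1,\lambda).$$

Since $s(\mathcal A)=0$, the dependences (6) form a line, spanned by some $\omega$. Change coordinates in $\mathbb R^n$ so that some $\omega_{i\sigma}$ has nonzero first and last coordinates. Put

$$\eta_i=\sum_\sigma\omega^n_{i\sigma}z^n_\sigma=-\sum_{l<n}\sum_\sigma\omega^l_{i\sigma}z^l_\sigma .$$

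By (6), $\eta$ is orthogonal to both $K_n$ and $K'$. Also $\eta\ne0$, since otherwise the last coordinate of $\omega$ alone would be a second dependence.

We can arrange that $\eta\cdot\lambda^2\ne0$. Replacing $z$ by its image under the motion $(1+t\lambda_i,t\tau_i)$ replaces $\lambda$ by $\lambda/(\mathbf 1+t\lambda)$ and $\eta$ by $\eta(\mathbf 1+t\lambda)$. The quantity becomes $\sum_i\eta_i\lambda_i^2/(1+t\lambda_i)$. If it vanished for all small $t$, then $\eta\cdot\lambda^j=0$ for all $j\ge2$. This also holds for $j=0,1$, which would force $\eta=0$.

Now put $\theta=\mathbf 1+t\lambda$, and replace only the first $r$ coordinates of $z$ by their images under $\theta$. The new spaces are $K_n$ and $K'/\theta$. They contain $\theta$ and $1/\theta$, respectively.

Their intersection consists of the constants for small $t\ne0$. Otherwise, along a sequence $t\to0$, there are unit vectors $\mu_t\perp\mathbf 1$ with $\mu_t\in K_n$ and $\theta\mu_t\in K'$. Pairing both vectors with $\eta$ gives $\eta\cdot(\lambda\mu_t)=0$. A limit point of $\mu_t$ is a nonconstant element of $\operatorname{span}(\mathbf 1,\lambda)$, contradicting $\eta\cdot\lambda^2\ne0$. Since $\mathcal A$ is connected, the new configuration has only trivial motions. $\Box$

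*Lemma 6:* Given $z$, define a datum by

$$A_\sigma=\operatorname{diag}(1,\dots,r)+\varepsilon Y_\sigma,\qquad b_\sigma=z^n_\sigma\mathbf 1,\qquad c_\sigma=(z^1_\sigma,\dots,z^r_\sigma),$$

where $Y_\sigma$ has zero diagonal and $(j,l)$ entry $z^l_\sigma$ for $j\ne l$. If $z$ has only trivial motions, then for small $\varepsilon\ne0$ this datum has only trivial infinitesimal gluings. The same implication holds for the relaxed notions. In either case the conclusion then holds for generic data.

*Proof:* Write $E_i=\operatorname{diag}(\delta^1_i,\dots,\delta^r_i)+\varepsilon\Omega_i$, where $\Omega_i$ has zero diagonal. Keep only the off-diagonal equations of the $A$-component, and divide them by $\varepsilon$. At $\varepsilon=0$, the system says that

$$(\delta^j_i-\delta^l_i)z^l_\sigma+(l-j)\Omega^{jl}_i,\qquad \delta^j_iz^n_\sigma+\beta^j_i,\qquad-\delta^l_iz^l_\sigma+\gamma^l_i$$

are independent of the site $i$ containing $\sigma$.

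The first and third expressions give $\delta^j\in K_l$ for all $j,l\le r$. By the second, $\delta^j$ extends to a motion, or a relaxed motion, whose last translation coordinate is $\beta^j$. So $\delta^j$ and $\beta^j$ are constant. The architecture is connected, since otherwise one part could be translated. Hence $\Omega$ and $\gamma$ are constant too.

With the unknowns of one site set to zero, the system is therefore injective at $\varepsilon=0$, and so for small $\varepsilon$. Injectivity is the nonvanishing of a minor, which gives the generic statement. $\Box$

*Proposition 2:* If $n\ge3$ and $\rho>1+1/n$, a generic datum has only trivial gluings and only trivial infinitesimal gluings.

*Proof:* The infinitesimal statement follows from Lemmas 3 and 6.

A nontrivial gluing partitions the sites by equality of the $g_i$. It gives a gluing with pairwise distinct members for some $\mathcal A/\mathcal P$ with $s(\mathcal A/\mathcal P)>0$. Apply Lemma 4 to this architecture, obtaining $\mathcal T$ and an event $\sigma_0$ at sites 1 and 2. There are finitely many partitions. It therefore suffices to show that, for almost every $x$, every gluing for $\mathcal T$ has $g_1=g_2$.

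Consider the following space of families indexed by the incidences $(i,\sigma)$ of $\mathcal T$:

$$U(x)=\{(v_\sigma+\xi_ix_\sigma)_{i,\sigma}:\ v_\sigma\in X,\ \xi_i\in\operatorname{Lie}\Gamma\}. \tag{7}$$

Decompose the semialgebraic set of pairs $(x,g)$, with $g$ a gluing of $x$, into finitely many manifolds. By Sard's theorem and Lemma 6, almost every $x$ has three properties:

- it is a regular value of the projection from each of these manifolds;
- it maximizes $\dim U(x)$;
- it has only trivial relaxed infinitesimal gluings.

Let $g$ be a gluing of such an $x$. Put $y_\sigma=g_ix_\sigma$, and let $\bar g_i$ be the linear part of $g_i$. Every direction $v$ lifts to a tangent vector at $(x,g)$. So there are $\zeta_i\in\operatorname{Lie}\Gamma$ for which $\bar g_iv_\sigma+\zeta_iy_\sigma$ is independent of $i$. Also $\bar g_i(\xi_ix_\sigma)=(\operatorname{Ad}_{g_i}\xi_i)y_\sigma$. Hence $\bar gU(x)\subseteq U(y)$, and maximality of the dimension gives equality.

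For $v\in\mathbb R^r$, the space $U(y)$ contains the family equal to $(0,v,0)$ at the two incidences of $\sigma_0$ and zero elsewhere. Its preimage lies in $U(x)$. This gives a relaxed infinitesimal gluing of $x$ with

$$(\xi_1-\xi_2)x_{\sigma_0}=\bigl(0,(h_1^{-1}-h_2^{-1})v,0\bigr).$$

It must be trivial for every $v$, so $h_1=h_2$. The equation $g_1x_{\sigma_0}=g_2x_{\sigma_0}$ then gives $g_1=g_2$.

The data with a nontrivial gluing thus form a null set, which is semialgebraic and $\Gamma$-invariant. $\Box$

### *B. Failure Modes with No Additional States*

*Theorem 1:* Let $n\ge3$. An architecture is $(n,n)$-lossless if and only if $\rho>1+1/n$. If $\rho<1+1/n$, almost every positive $n$-state mode has positive hidden $n$-state modes arbitrarily close to it.

*Proof: Sufficiency:* The architecture is connected. By Lemma 2, almost every $G$ has a regular datum $x$ satisfying Proposition 2. Let $F$ be hidden, with at most $n$ states and datum $x'$. Lemma 1 gives $x'_\sigma=g_ix_\sigma$ on each $\Sigma_i$. This gluing is trivial, so $F_\Sigma=G_\Sigma$, a contradiction.

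*Necessity:* Suppose $G$ has a regular datum, and $F$ has the same rates and a datum obtained from it by a nontrivial gluing. Then $F$ is hidden, by Lemma 1(a) and the uniqueness in Lemma 1(c). A mode hidden from $\mathcal A/\mathcal P$ is also hidden from $\mathcal A$, so we may merge sites.

*Case 1: $\rho<1+1/n$.* After merging, $s(\mathcal A)<0$. The commutant of $A_\sigma$ has dimension at least $r$, so $\xi\mapsto\xi x_\sigma$ has rank at most $rn$. The infinitesimal gluings therefore have dimension at least

$$r(n+1)m-rn\,d(\mathcal A)=\dim\Gamma-r\,s(\mathcal A)>\dim\Gamma .$$

The map $(x',g)\mapsto(g_ix'_\sigma)_{i,\sigma}$ has rank $\dim U(x')$, with $U$ defined by (7) for $\mathcal A$. For generic $x$, this rank is constant near $(x,\mathrm{id})$. The fiber through that point is then locally a manifold of dimension greater than $\dim\Gamma$. Its points with all $g_i$ equal have dimension only $\dim\Gamma$. So nontrivial gluings $(g_i^{-1})$ of $x$ produce data $x'$ arbitrarily near $x$. Lemma 2 turns them into hidden modes.

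*Case 2: $\rho=1+1/n$.* Merge along a partition attaining $\rho$ with the fewest classes. Lemma 5 then gives $z$ and $\theta$. Let $x$ be the datum of Lemma 6. Its matrices $A_\sigma$ have simple spectrum, and its infinitesimal gluings are trivial. Since $\theta\in K_n$ and $1/\theta\in K'$, it has a nontrivial gluing $g_i=(\theta_iI,\beta_i,\gamma_i)$. Put $y_\sigma=g_ix_\sigma$.

Scale $x$, $y$ and the translations by a small factor. By Lemma 2(b), $x$ and $y$ then belong to positive modes $F_0$ and $G_0$ with the same rates.

For $\tilde y$ near $y$, we seek a gluing $(\tilde g_i)$ of $\tilde y$ near $(g_i^{-1})$, keeping $\tilde g_1=g_1^{-1}$. Near $x_\sigma$, use as coordinates the $r$ coefficients of the characteristic polynomial of $A$ and $rn$ further functions. The first $r$ coordinates of $\tilde g_i\tilde y_\sigma$ agree automatically. There remain $rn\,d(\mathcal A)$ equations in $r(n+1)(m-1)$ unknowns, and these numbers are equal. The Jacobian is injective because $x$ has only trivial infinitesimal gluings.

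By the implicit function theorem, every $\tilde y$ near $y$ has a nontrivial gluing whose result is near $x$. By Lemma 2(a) at $F_0$, every mode near $G_0$ with a regular datum has a hidden $n$-state mode. These nominal modes have positive measure. $\Box$

### *C. Failure Modes with Additional States*

*Theorem 2:* Let $n\ge2$ and $k\ge1$. If $\mathcal A$ is $(n,n+k)$-lossless, then every set of at most $k+1$ events is contained in some $\Sigma_i$. The converse holds if $k\ge2$, and also if $k=1$ and $n\ge15$.

*Proof: Necessity:* Suppose that no site contains all of the distinct events $\sigma_0,\dots,\sigma_j$, where $1\le j\le k$. Split states of any positive $G$ to obtain $n+j$ states. This pads its datum by zeros on a summand $\mathbb R^j$. On that summand, set

$$c_{\sigma_0}=\varepsilon e_1^{\mathsf T},\qquad A_{\sigma_l}=\varepsilon e_le_{l+1}^{\mathsf T}\quad(0<l<j),\qquad b_{\sigma_j}=\varepsilon e_j .$$

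For small $\varepsilon\ne0$, Lemma 2(a) gives a positive mode with this datum and the same rates. The $S$-moments are unchanged if $S$ omits any $\sigma_l$. The moment

$$(c_{\sigma_0}-c_{\sigma_j})A_{\sigma_1}\cdots A_{\sigma_{j-1}}(b_{\sigma_j}-b_{\sigma_0})$$

changes by $\varepsilon^{j+1}$. The mode is hidden by Lemma 1(a).

*Sufficiency:* The architecture is connected. Let $G$ have a regular datum on $V=\mathbb R^r$. Suppose a hidden mode has datum $(A',b',c')$ on a space $V'$ of dimension at most $r+k$. Let $\Theta$ be a minimal set on which the moments differ, and put $q=|\Theta|$. By hypothesis, $q\ge k+2$.

On $V'\oplus V$, put $\hat A=A'\oplus A$, $\hat b=(b';b)$ and $\hat c=(c',-c)$. For $I\subseteq\Theta$ with $|I|\ge2$, let $R_I$ be the span of the columns $\hat A_w(\hat b_\sigma-\hat b_{\sigma'})$ formed from $I$. Define $O_I$ likewise from the rows $(\hat c_\sigma-\hat c_{\sigma'})\hat A_w$. For a subspace $Y$, write $\operatorname{ex}Y=\dim Y-r$. We use three facts.

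(i) By regularity, $\operatorname{ex}R_I\ge0$ and $\operatorname{ex}O_I\ge0$. If a column space $Y$ and a row space $Y'$ annihilate each other, then $\operatorname{ex}Y+\operatorname{ex}Y'\le k$.

(ii) $R_I\perp O_J$ whenever $I\cup J\ne\Theta$, but $R_\Theta\not\perp O_\Theta$.

(iii) If $I\cap J\ne\emptyset$ and $R_I=R_J$, then both equal $R_{I\cup J}$. The same holds for $O$.

*Step 1: If $|I|\ge3$ and $H=\sum_{\sigma\in I}R_{I-\sigma}$ differs from $R_I$, then*

$$\operatorname{ex}H\ge|I|-1,\qquad\operatorname{ex}R_I\ge|I|. \tag{8}$$

The space $H$ contains all differences of the $\hat b_\sigma$, $\sigma\in I$. So it fails to be invariant under some $\hat A_\tau$, $\tau\in I$. The subspace $H_\tau=\sum_{\sigma\ne\tau}R_{I-\sigma}$ is invariant under $\hat A_\tau$, hence $H_\tau\subsetneq H$.

For every proper subset $J$ of $I$ with $|J|\ge2$, adding some event of $I$ enlarges $R_J$. Otherwise (iii) would give $R_I=R_J\subseteq H$. Thus every pair extends to a set $I-\sigma$ with $\operatorname{ex}R_{I-\sigma}\ge|I|-3$.

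Extend a pair containing $\tau$ to such a set $I-\sigma$. Then extend $\{\tau,\sigma\}$ to such a set $I-\sigma'$. The two resulting spaces lie in $H_\tau$ and differ by (iii). Hence $\operatorname{ex}H_\tau\ge|I|-2$, which proves (8).

*Step 2: The case $q\ge4$.* We show $k\ge q-1$, a contradiction. Choose $I,J$ with $R_I\not\perp O_J$ and $|I|+|J|$ least. Then $I\cup J=\Theta$. By transposition, assume $|I|\ge|J|$. If $|I|\ge3$, minimality gives $H\perp O_J$, so (8) applies. Its transpose applies to $J$ if $|J|\ge3$.

- If $|J|\ge3$, then $k\ge\operatorname{ex}H+\operatorname{ex}O_J\ge|I|-1+|J|\ge q-1$.
- If $|I|=q$, then $k\ge\operatorname{ex}H\ge q-1$.
- If $|I|=q-1$, then $R_I\perp O_I$, so $k\ge\operatorname{ex}R_I\ge q-1$.

In the remaining case, $J=\{\tau,\tau'\}$ is the complement of $I$. We claim $\operatorname{ex}R_{I+\tau}\ge q-2$. For $q>4$ this follows from (8).

For $q=4$, write $I=\{\sigma,\sigma'\}$. The sum $R_{\{\sigma,\tau\}}+R_{\{\sigma',\tau\}}$ annihilates $O_J$, so it does not contain $R_I$. Its two summands then differ by (iii). This gives $\operatorname{ex}R_{I+\tau}\ge2$, as claimed.

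The claim also holds for $\tau'$. If $k\le q-2$, facts (i) and (ii) force $O_{I+\tau}=O_I=O_{I+\tau'}$. Then $O_I=O_\Theta\supseteq O_J$ by (iii), which contradicts $R_I\perp O_I$.

This proves the theorem for $k\ge2$.

*Step 3: The case $q=3$, $k=1$, $r\ge14$.* Name the events of $\Theta$ as $1,2,3$. We impose the following generic conditions on every triple of events, for the datum and its transpose.

(G1) The architecture of the three pairs has only trivial gluings. This follows from Proposition 2, since its overlap is $3/2$.

(G2) The $A_j$ have simple spectrum, any $r$ of their $3r$ complex left eigenvectors are independent, and $b_2-b_1$, $b_3-b_1$ are independent.

(G3) For every ordering of the events and $\nu\in\{1,2\}$, if $t_j$ commutes with $A_j$ and $\operatorname{rank}(t_3-t_2t_1)\le\nu$, then $t_3$ is a scalar matrix plus a matrix of rank at most $2\nu+1$.

To see that (G3) is generic, fix $A_1,A_2$ with simple spectrum and work over $\mathbb C$. The possible $t_3$ form a set of dimension less than $(2\nu+2)r$. A matrix commuting with an $A_3$ of simple spectrum is diagonalizable. If all its eigenvalue multiplicities are at most $r-2\nu-2$, its commutant has dimension at most $r(r-2\nu-2)$. So the offending matrices $A_3$ lie in a set of dimension less than $r^2$.

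For each pair $S$, fact (i) gives $\operatorname{ex}R_S=0$ or $\operatorname{ex}O_S=0$. After transposing and renaming, $\operatorname{ex}R_{12}=\operatorname{ex}R_{13}=0$.

When $\operatorname{ex}R_S=0$, the space $R_S$ is the graph of a map $\phi_S:V\to V'$. For the events $i,j$ of $S$,

$$A'_i\phi_S=\phi_SA_i,\qquad \phi_S(b_i-b_j)=b'_i-b'_j,\qquad (c'_i-c'_j)\phi_S=c_i-c_j .$$

This map is injective by regularity. Let $V_S$ be its image.

If two such images coincide, that space is invariant under all three $A'_j$ and contains the differences of the $b'_j$. Restricting to it gives a datum of dimension $r$ with the same moments. Lemma 1(c) and (G1) then show that the $\Theta$-moments agree, a contradiction. So the images are distinct hyperplanes of $V'$.

The preimages of $V_{12}\cap V_{13}$ under $\phi_{12}$ and $\phi_{13}$ are $A_1$-invariant hyperplanes with the same spectrum. Both therefore equal $\ker\psi_1$ for a left eigenvector $\psi_1$ of $A_1$. Hence

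$$\phi_{13}=\phi_{12}t_1\quad\text{on }\ker\psi_1, \tag{9}$$

for an invertible $t_1$ commuting with $A_1$. Below we use that a matrix of rank $j$ commuting with $A_i$ has its rows in the span of $j$ left eigenvectors of $A_i$.

*Case 1: $\operatorname{ex}R_{23}=0$.* In the same way, $\phi_{12}=\phi_{23}t_2$ on $\ker\psi_2=\phi_{12}^{-1}(V_{23})$, and $\phi_{13}=\phi_{23}t_3$ on $\ker\psi_3=\phi_{13}^{-1}(V_{23})$. For $v\in\ker\psi_1\cap\ker\psi_3$, these identities give $\psi_2t_1v=0$ and $t_3v=t_2t_1v$.

Thus $t_1-t_2^{-1}t_3$ has rank at most two. By (G3), $t_1=\lambda I+B$ with $\operatorname{rank}B\le5$ and $\lambda\ne0$. But $\lambda\psi_2+\psi_2B\in\operatorname{span}(\psi_1,\psi_3)$, contradicting (G2).

*Case 2: $\operatorname{ex}O_{23}=0$.* Dually, there is a surjection $\chi:V'\to V$ with $\chi A'_j=A_j\chi$ for $j=2,3$, and

$$\chi(b'_3-b'_2)=b_3-b_2,\qquad c'_3-c'_2=(c_3-c_2)\chi .$$

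For $j=2,3$, the matrix $t_j=\chi\phi_{1j}$ commutes with $A_j$ and has rank at least $r-1$. By (9), $t_3-t_2t_1=v\psi_1$ for some $v$. Apply (G3) to this difference and to $t_2-t_3t_1^{-1}$. We obtain $t_j=\lambda_jI+B_j$ with $\lambda_j\ne0$ and $\operatorname{rank}B_j\le3$.

Put $\lambda_1=\lambda_3/\lambda_2$ and $B_1=t_1-\lambda_1I$. Then $\lambda_2B_1=B_3-B_2t_1-v\psi_1$ has rank at most seven, and

$$B_3-\lambda_1B_2=t_2B_1+v\psi_1 .$$

The rows in this identity involve at most $3+3+8=14$ left eigenvectors. By (G2), $B_2=B_3=0$.

Applying $\chi$ to $b'_3-b'_2=\phi_{13}(b_3-b_1)-\phi_{12}(b_2-b_1)$ now gives $\lambda_2=\lambda_3=1$, again by (G2). So $\chi\phi_{12}=\chi\phi_{13}=I$. Since $V'=V_{12}+V_{13}$, the map $\chi$ also intertwines $A'_1$ with $A_1$. It carries all differences of the $b'_j$ to those of the $b_j$. Finally, the row

$$(c'_1-c'_2)-(c_1-c_2)\chi=(c'_1-c'_3)-(c_1-c_3)\chi$$

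vanishes on $V_{12}$ and on $V_{13}$, so it is zero. All $\Theta$-moments therefore agree, a contradiction. $\Box$

*Remark 2:* For $k\ge2$, the proof applies to every positive nominal mode with a regular datum. This is an explicit rank condition.

### *D. The Delay of Decentralized Diagnosis*

Call $F$ *$T$-distinguishable* from $G$ if $F_\Sigma$ and $G_\Sigma$, restricted to words of length $T$, have total variation distance at least $1/2$. This is necessary for any centralized test on $T$ events to have both error probabilities at most $1/4$ from all initial states, even if the test knows $F$.

*Theorem 3:* Let $n\ge3$ and $\rho>1+1/n$. For almost every positive $n$-state mode $G$ and every $\alpha\in(0,1)$, there is a constant $K$ with the following property. For every $T\ge1$ there are local diagnosers, independent of the failure mode, such that:

1. under $G$, from any state, an alarm is ever raised with probability at most $\alpha$;
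2. if monitoring starts in any state of any $T$-distinguishable irreducible mode with at most $n$ states, some site raises an alarm within $KT$ events with probability at least $1-\alpha$.

*Proof:* Let $G$ have a regular datum $x$ satisfying Proposition 2. Put

$$\delta=\delta(F)=\max_i\max_{|w|\le2n}|F_{\Sigma_i}(w)-G_{\Sigma_i}(w)|.$$

*Step 1: Near $G$, every $T$-distinguishable mode has $\delta\ge c/\sqrt T$, for a constant $c>0$.* Let $(p',x')$ be the normal form of $F$ near $(p,x)$, and fix a site $S$. By Lemma 1(b), there are words $u_j,v_l$ of length less than $n$ for which the $n\times n$ matrix $H=[G_S(u_jv_l)]$ is invertible. With $B=[N_{v_l}\mathbf 1]$,

$$H^{-1}[G_S(u_j\sigma v_l)]=B^{-1}N_\sigma B .$$

The same formula holds for $F$. So, after a similarity near the identity, its local matrices are within $O(\delta)$ of those of $G$.

Multiply these matrices by the matrix $D$ of $G$ and return to normal form, which can be done smoothly. At each site $i$, a transformation (3) near the identity then takes $(p',x')$ to $(p,x)+O(\delta)$ on $\Sigma_i$. Connectedness and $\sum p'_\sigma=1$ give $\kappa_i=1+O(\delta)$. Hence $p'=p+O(\delta)$, and

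$$x'_\sigma=g_ix_\sigma+O(\delta)\qquad(\sigma\in\Sigma_i)$$

for some $g_i\in\Gamma$ near the identity.

Put $\tilde g_i=g_1^{-1}g_i$. The map taking $(\tilde g_2,\dots,\tilde g_m)$ to the differences $\tilde g_ix_\sigma-\tilde g_jx_\sigma$ at shared events is an immersion at the identity, by Proposition 2. Therefore $\tilde g_i=\mathrm{id}+O(\delta)$ and $g_1^{-1}x'=x+O(\delta)$.

By Lemma 2(a), $F$ has the same law as a positive mode within $O(\delta)$ of $G$. The relative entropy between the stationary state-event paths of that mode and of $G$, over $T$ steps, is $O(\delta^2T)$. Pinsker's inequality proves the assertion.

*Step 2: Construct the diagnosers.* Each site runs the test of Proposition 1, with total false-alarm probability at most $\alpha/2$. It makes one further check, after $\ell=K_1T$ local events. There it raises an alarm if the frequency of a word of length at most $2n$ deviates by more than $K_2/\sqrt\ell$. By Chebyshev's inequality, a large $K_2$ gives property 1.

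*Step 3: Obtain uniformity.* By splitting states, we may work in the compact set of all $n$-state modes, including reducible ones. Consider a point $F_0$ of this set.

Suppose $F_0$ is irreducible and has the law of $G$. Then it is similar to $G$ by a matrix fixing $\mathbf 1$. This similarity takes nearby modes to positive modes near $G$, so Step 1 applies to them. Uniformly near $F_0$, local empirical frequencies have mean square error $O(1/\ell)$, and $\ell$ local events take $O(\ell)$ events in expectation. The inequalities of Chebyshev and Markov give property 2 there, once $K_1$ and then $K$ are large.

For any other $F_0$, every recurrent class has a law different from that of $G$. For a proper class this follows from Lemma 1(b), since it has fewer than $n$ states. By Theorem 1, the first test raises an alarm almost surely from every state. It does so within some fixed number of events with probability greater than $1-\alpha$. By continuity, this remains true near $F_0$.

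Finitely many of these neighborhoods cover the compact set, so the constants can be chosen uniformly. $\Box$

### *E. Checking the Conditions, and Examples*

The conditions involve only the architecture and the state bounds. Attach an independent fair bit to each event, and give each site the bits of its events. Then $\rho$ is the multivariate mutual information of the sites, which is computable in polynomial time by submodular minimization [21]. The condition of Theorem 2 is checked by enumeration, in polynomial time for fixed $k$.

*Example 1.* For two sites, $\rho=|\Sigma_1\cap\Sigma_2|$. So for $n\ge3$ they are $(n,n)$-lossless exactly when they share at least two events. The architecture $\{a,b\},\{a,c\}$ used in [1] has $\rho=1$, and almost every nominal mode has hidden failures arbitrarily close to it. Adding the site $\{b,c\}$ gives $\rho=3/2$. The resulting architecture is $(n,n)$-lossless for $n\ge3$ and $(n,n+1)$-lossless for $n\ge15$. It is not $(n,n+2)$-lossless.

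*Example 2.* Consider the ring $\Sigma_i=\{\sigma_i,\sigma_{i+1}\}$, with indices modulo $m\ge3$. A partition into $j\ge2$ classes has at least $j$ events shared between classes, with equality for singletons. Hence $\rho=m/(m-1)$. For $n\ge3$, the ring is $(n,n)$-lossless exactly when $m\le n$. A nominal plant with more states thus tolerates a sparser architecture.

*Example 3.* Theorem 1 fails for $n=2$. Here the data are scalars, and time reversal exchanges $b_\sigma$ with $c_\sigma$. This preserves the moments on every pair of events, but generically not on triples. So the six pairs of a four-event alphabet are not $(2,2)$-lossless, although $\rho=8/5>3/2$.

## V. Concluding Remarks

For generic positive nominal modes and persistent failures, we have characterized the architectures in which non-communicating sites detect everything that a centralized diagnoser detects. When the failure adds no states and $n\ge3$, the criterion is $\rho>1+1/n$, and the delay then grows by at most a constant factor. When it adds up to $k$ states, the criterion is joint observation of every set of at most $k+1$ events, in the range stated in Theorem 2.

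The classification leaves open the case $N=n=2$, and the case $N=n+1$ with $n<15$. The constant in Theorem 3 depends on the nominal mode and is obtained by compactness, so an explicit estimate would be useful. Plants with a prescribed sparse transition graph lie outside our genericity assumption, and a criterion for them would have to involve that graph as well as the architecture.
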